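# Efficient locally private estimation in a double-blind trial can require unboundedly many rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a double-blind trial, no single party holds both a subject's assignment and her outcome. We determine the local asymptotic minimax squared-error constant for the average treatment effect when these two bits stay with separate custodians. The custodians communicate in public, share no secret randomness, and together spend one pure local privacy budget $\varepsilon$. Subjects are independent, outcomes are binary, the assignment probability is known, and all four record probabilities are positive.

The constant $V_r$ for $r$ rounds per subject is the reciprocal of a nuisance-profiled martingale optimization in the plane. At zero effect, and in balanced trials with complementary arm means, it has a closed form and needs no interaction. Elsewhere, no finite number of rounds need suffice. We prove that $V_r-V_\infty$ is positive and of exact order $r^{-2}$ for almost every trial once $\varepsilon$ is small enough or large enough. The same holds at every $\varepsilon$ for all sufficiently small nonzero effects, provided that neither the assignment probability nor the outcome prevalence is $1/2$.

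## 1 Introduction

This paper asks how precisely a treatment effect can be estimated under local privacy when nobody may be unblinded. Our starting point is the joint-record paper [JR], which finds the exact efficiency constant $V^*$ for a binary trial and shows that one release with at most five outputs per subject attains it. That release is computed from the assignment and the outcome together, so whoever computes it knows both.

We keep the trial, the estimand and the privacy inequality of [JR], but give the two bits to different custodians. Their whole conversation must be $\varepsilon$-private for the assignment–outcome pair.

If each custodian had a separate fixed budget, conversation would be useless: independent randomized responses are optimal for every task [Kairouz et al., 2014, Theorem 3.1]. A shared budget differs because its division can depend on what has been said. The best division may depend on both bits, so each custodian would like the other to speak first.

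Theorem 1 gives the exact constant $V_r$ for each limit $r$ on the number of rounds. Theorem 2 evaluates it at zero effect and in balanced trials with complementary arm means. In the latter case, the constant $\coth^2(\varepsilon/2)-\tau^2$ of [JR, Theorem 8] becomes $\coth^4(\varepsilon/4)-\tau^2$.

The main result, Theorem 4, gives three regimes in which
$$V_r-V_\infty\asymp r^{-2}.$$
They are small effects, small budgets and large budgets, each outside explicitly listed exceptional surfaces. Near-optimal custodians take turns revealing slightly more about their bits, and finer steps keep reducing the loss. Theorem 5 shows that, at large budgets, interaction can divide the leading coefficient of the privacy cost by an arbitrarily large factor.

The next sections review related work, define the model, state the results and discuss their limits. Section 8 and the appendix contain the proofs.

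## 2 Related work

Steinberger [2024] develops asymptotic efficiency under local privacy. The joint-record paper solves the binary trial [JR, Theorems 1, 2 and 4], and Ghazi et al. [2026] describe optimal channels for binary testing. In these works one party sees the entire record. We take from [JR] the profiling direction, the exactly unbiased affine correction and the pilot design. Fisher-information bounds for fully interactive private protocols appear in Barnes et al. [2020].

Separate privatization of coordinates is studied by Amorino and Gloter [2023] as componentwise local privacy. Ohnishi and Awan [2025, Section 3.2] use it in randomized experiments, with squared error of order $(n\varepsilon_W^2\varepsilon_Y^2)^{-1}$. Auddy et al. [2026] study interaction and minimax rates for regression with vertically split data. These analyses concern rates or particular estimators. Here we obtain exact constants, and the division of the budget is optimized along the conversation. Accounting for the realized privacy loss is in the spirit of Ligett et al. [2017].

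For one bit per party and separate budgets, Goyal et al. [2013] treat AND and XOR, and Kairouz et al. [2014] prove the general optimality of non-interactive protocols. Joseph et al. [2019] separate models of interaction in local privacy using problems of growing size. Our hierarchy occurs within one fixed two-bit problem.

The closest mathematical antecedents concern communication. Ma and Ishwar [2011, 2013] analyze infinitely many messages for computing AND. Braverman et al. [2013] give the continuous "buzzer" protocol for AND and prove that its $r$-round information cost converges at rate $\Theta(r^{-2})$. Our protocol and its cubic loss per step follow that idea. Martingales that move one coordinate at a time go back to Burkholder [1981] and Aumann and Hart [1986], and quadrant test functions to Tartar [1993]. What we add is that a shared privacy constraint produces this structure, a construction of the optimal curve for the statistical objective, and a proof that the structure survives nuisance profiling.

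## 3 Trial model and private conversations

### 3.1 Data generation

**Assumption 1 (Interior binary trial).** The records $(W,Y)\in\{0,1\}^2$ of the $n$ subjects are independent and identically distributed. The probability $p=\Pr(W=1)\in(0,1)$ is known. The arm means $\mu_a=\Pr(Y=1\mid W=a)$ satisfy $\theta=(\mu_0,\mu_1)\in(0,1)^2$.

Write $q=1-p$. The effect is $\tau=\mu_1-\mu_0$ and the prevalence is $\mu=q\mu_0+p\mu_1$. We code a record by the signs $(i,j)=(2W-1,2Y-1)$, with probabilities $\pi_{ij}$. The directions $v(t)=(t,t+1)^\top$, $t\in\mathbb R$, are those that change $\tau$ at unit rate.

### 3.2 Conversations

Each subject has an assignment custodian, who knows only that subject's $W$, and an outcome custodian, who knows only that subject's $Y$.

**Definition 1 (Protocols and rounds).** A protocol is a finite rooted tree. Each internal node belongs to a public coin or to one custodian. A custodian chooses a child with probabilities depending only on the node and on her own bit. The analyst observes the leaf.

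The protocol has *$r$ rounds* if, on every path and for every subject, the moves of that subject's two custodians form at most $r$ runs of moves by the same custodian. The value $r=\infty$ imposes no limit.

Conversations about different subjects may be interleaved arbitrarily. Nodes that no data set reaches are deleted.

**Assumption 2 (Shared budget).** The budget $\varepsilon>0$ does not depend on $n$. Changing one subject's record, in either or both coordinates, changes the probability of every leaf by a factor of at most $e^\varepsilon$.

A one-subject protocol is *simultaneous* if, after a public coin, each custodian sends one message without using the other's.

### 3.3 Transcript information

Put
$$D=\{(x,y):\operatorname{artanh}|x|+\operatorname{artanh}|y|\le\varepsilon/2\},\qquad\kappa=\tanh(\varepsilon/2).$$
The boundary of $D$ consists of four closed arcs $\Gamma_{ij}$, one in each quadrant. A function is *bilinear* if it lies in the span of $1,x,y,xy$.

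**Lemma 1 (Martingale representation).** In a private one-subject protocol, the probability of reaching a node $z$ has the form
$$\Pr(z\mid i,j)=w(z)\,(1+i\,x(z))\,(1+j\,y(z)),\qquad(x(z),y(z))\in D.$$
Under the weights $w$, the position $(x,y)$ is a martingale started at the origin. The assignment custodian moves only $x$, the outcome custodian moves only $y$, and coins move neither. Conversely, every finite martingale in $D$ of this kind arises from a private protocol with the same rounds.

In particular, bilinear functions of the position are martingales. A leaf has probability $wN$ under $\theta$, with derivative $wM$ along $v(t)$, where
$$N=(1+(2p-1)x)(1+(2\mu-1)y)+4pq\tau\,xy,$$
$$M=2y\,[\,2pq\,x+(t+p)(1+(2p-1)x)\,].$$
The directional Fisher information of a protocol $\Pi$ is therefore
$$F(\Pi,t)=\sum_{\text{leaves}}w\,h(x,y),\qquad h=M^2/N.$$
The function $h$ is smooth on $[-1,1]^2$ and convex in each variable separately.

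## 4 Exact efficiency bound

**Definition 2 (Profiled information and variance).** For $2\le r\le\infty$, let $\mathcal E_r(t)$ be the supremum of $F(\Pi,t)$ over private one-subject protocols with $r$ rounds. Set
$$J_r=\inf_t\mathcal E_r(t),\qquad V_r=1/J_r.$$
Define $\mathcal E_{\rm sim}$ and $V_{\rm sim}$ in the same way from simultaneous protocols.

**Theorem 1 (Local minimax efficiency).** Under Assumptions 1 and 2, let $2\le r\le\infty$. Every sequence of $r$-round protocols and estimators satisfies, at every $\theta$,
$$\sup_{H>0}\ \liminf_{n\to\infty}\ \sup_{\|\theta'-\theta\|\le H/\sqrt n}n\,\mathbb E_{\theta'}(\hat\tau_n-\tau(\theta'))^2\ \ge\ V_r(\theta).$$
One such sequence attains equality at every $\theta$. Moreover, $V_r\downarrow V_\infty$ as $r\to\infty$, and
$$V^*\le V_\infty\le V_r\le V_{\rm sim}\le4V_\infty.$$

Let $\psi(u)=e^u/(e^u-1)^2$, the variance added to a bit by debiased $u$-randomized response.

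**Theorem 2 (Two non-interactive cases).** Under Assumptions 1 and 2, the following hold for every $2\le r\le\infty$.

- **(Zero effect.)** If $\mu_0=\mu_1$, then
$$V_r=V_{\rm sim}=\min_{0<u<\varepsilon}\frac{(pq+\psi(u))\,(\mu(1-\mu)+\psi(\varepsilon-u))}{p^2q^2}.$$
- **(Balance.)** If $p=1/2$ and $\mu_0+\mu_1=1$, then $V_r=V_{\rm sim}=\coth^4(\varepsilon/4)-\tau^2$.

## 5 Optimal number of rounds

We first fix $t$ and give a certificate that determines $\mathcal E_\infty(t)$ exactly. Reflecting $x$ or $y$ leaves every $\mathcal E_r(t)$ unchanged, so the certificate may be applied after such a reflection.

**Definition 3 (Race certificate).** Take $S>0$, a bilinear $\ell_0$, and $C^1$ functions $\xi,\zeta:[0,S]\to(0,\kappa)$ with positive derivatives. Put
$$\ell_s(x,y)=\ell_0(x,y)+\int_0^s(x-\xi_\sigma)(y-\zeta_\sigma)\,d\sigma .$$
Let $P_s\in\Gamma_{+-}$ have abscissa $\xi_s$, and let $R_s\in\Gamma_{-+}$ have ordinate $\zeta_s$. These data form a race certificate if:

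- **(Start.)** $\ell_0\ge h$ on $\Gamma_{--}$, with equality at a point $z^-=(x^-,y^-)$ having negative coordinates.
- **(Exits.)** For every $s$, $\ell_s\ge h$ on $\Gamma_{+-}\cup\Gamma_{-+}$, with equality at $P_s$ and $R_s$.
- **(Finish.)** $\ell_S\ge h$ on $\Gamma_{++}$, with equality at a point $z^+=(x^+,y^+)$ satisfying $\min(x^+-\xi_S,\ y^+-\zeta_S)=0$.

**Theorem 3 (Value of a certified race).** Given a race certificate, $\mathcal E_\infty(t)=\ell_0(0,0)$. With $c_-=\min\xi'\cdot\min\zeta'$ and $c_+=\max\xi'\cdot\max\zeta'$, every $6\le r<\infty$ satisfies
$$\frac{\xi_S\zeta_S}{4\kappa^2}\cdot\frac{c_-S^3}{6r^2}\ \le\ \mathcal E_\infty(t)-\mathcal E_r(t)\ \le\ \frac{c_+S^3}{6(r-5)^2}.$$

In the near-optimal protocol, the custodians alternately push the position a little further along the curve $(\xi_s,\zeta_s)$. With small probability, the speaker instead gives strong evidence that her sign is negative. This exhausts the budget and ends the conversation at $P_s$ or $R_s$.

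**Theorem 4 (No finite number of rounds is efficient).** Under Assumptions 1 and 2, consider any of the following regimes.

- **(Small effect.)** Fix $\varepsilon>0$, $p\ne1/2$ and $\mu\ne1/2$. Let $\tau\ne0$ be sufficiently small in absolute value, and put $\omega=|\tau|^3$.
- **(Small budget.)** Fix a trial with $\tau\ne0$, $p\ne1/2$ and $\mu\ne1/2$. Let $\varepsilon$ be sufficiently small, and put $\omega=\varepsilon^5$.
- **(Large budget.)** Fix a trial with $\tau\ne0$, $\mu_0+\mu_1\ne1$ and
$$2\operatorname{logit}(p\mu_0+q\mu_1)\ne\operatorname{logit}\mu_0+\operatorname{logit}\mu_1.$$
Let $\varepsilon$ be sufficiently large, and put $\omega=e^{-\varepsilon}$.

Then there are constants $0<c<C$, depending only on the fixed quantities, such that
$$\frac{c\,\omega}{r^2}\le V_r-V_\infty\le\frac{C\,\omega}{r^2}\qquad(6\le r<\infty).$$

By Theorem 1, no procedure with a bounded number of rounds is efficient in these regimes. The trials excluded from the last two regimes form a Lebesgue-null set.

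For $p=1/2$, equality in the logit condition reduces to $\tau^2(\mu_0+\mu_1-1)=0$. Balanced trials therefore satisfy a dichotomy. Either Theorem 2 applies and interaction is useless at every budget, or every sufficiently large budget requires unboundedly many rounds.

## 6 Variance comparison

Separating the custodians can be expensive. At $p=\mu_0=\mu_1=1/2$ and $\varepsilon=1$, the constant rises from $V^*\approx4.68$ to $V_\infty\approx277.9$.

To measure what interaction recovers elsewhere, let
$$\phi=\frac{W(Y-\mu_1)}p-\frac{(1-W)(Y-\mu_0)}q,\qquad V_{\rm np}=\mathbb E\phi^2,$$
be the non-private influence function and variance. Define
$$K_{ij}=\pi_{-i,j}(\phi_{ij}-\phi_{-i,j})^2,\qquad L_{ij}=\pi_{i,-j}(\phi_{ij}-\phi_{i,-j})^2.$$

**Theorem 5 (Leading cost of privacy).** In the large-budget regime of Theorem 4, uniformly in $6\le r\le\infty$,
$$V_r=V_{\rm np}+2e^{-\varepsilon/2}\sum_{ij}\sqrt{K_{ij}L_{ij}}+O(e^{-\varepsilon}),$$
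$$V_{\rm sim}=V_{\rm np}+2e^{-\varepsilon/2}\sqrt{\textstyle\sum_{ij}K_{ij}\sum_{ij}L_{ij}}+O(e^{-\varepsilon}).$$
The second coefficient of $e^{-\varepsilon/2}$ strictly exceeds the first, and their ratio is unbounded over such trials.

Six rounds thus collect the whole leading gain. The infinite hierarchy appears at order $e^{-\varepsilon}$.

## 7 Discussion, extensions, and limitations

With one holder of the record, five symbols suffice for efficiency. With two holders and the same privacy guarantee, no finite conversation suffices in the regimes of Theorem 4. The gains from late rounds are small, so that theorem describes the structure of the optimum and is not a recommendation to use many rounds.

The classification is incomplete. Intermediate budgets with large effects are not covered, nor are the exceptional surfaces beyond Theorem 2. We also do not identify a limit of $r^2(V_r-V_\infty)$.

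The trust model matters. A secret key shared by the custodians would let them reveal only the parity of their bits [Feige et al., 1994], although a key holder who read the messages would then be unblinded. A custodian who pools many subjects' bits is a central curator. Both possibilities lie outside Definition 1.

## 8 Proofs and verification note

### 8.1 Constructing certificates

Give the four arcs a common smooth coordinate $u$ that increases with $|x|$. Call a bilinear $\ell$ *regular* on $\Gamma_e$ if $h-\ell$ has a unique maximizer there, which is not an endpoint and has negative second derivative. Write $u_e(\ell)$ for its coordinate and $G_e(\ell)$ for the maximum.

Regularity is an open condition, and $u_e$ and $G_e$ are smooth by the implicit function theorem. The derivative of $G_e$ with respect to $\ell$ is minus evaluation at the maximizer.

Let $\xi(\ell)$ be the abscissa of the maximizer on $\Gamma_{+-}$, and $\zeta(\ell)$ the ordinate of the maximizer on $\Gamma_{-+}$. On functions regular on these two arcs, consider the flow
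$$\frac{d\ell_s}{ds}=(x-\xi(\ell_s))\,(y-\zeta(\ell_s)).\tag{1}$$

**Lemma 2 (Contact flow).** Along (1), $G_{+-}$ and $G_{-+}$ are constant, and $\xi$ and $\zeta$ have positive derivatives. A solution on $[0,S]$ with $S>0$ is a race certificate if $\ell_0$ is regular on $\Gamma_{--}$, $\ell_S$ is regular on $\Gamma_{++}$, and
$$G_{--}(\ell_0)=G_{+-}(\ell_0)=G_{-+}(\ell_0)=G_{++}(\ell_S)=0,\tag{2}$$
$$d(S):=\min\{u_{++}(\ell_S)-u_{+-}(\ell_S),\ \ u_{-+}(\ell_S)-u_{++}(\ell_S)\}=0.\tag{3}$$

To prove Theorem 4, we solve (2) for $\ell_0$ as a function of $S$, show that $d(0)>0$ after a reflection, and increase $S$ until (3) holds.

### 8.2 Verification note

The proofs have not been machine-checked. Beyond calculus and the comparison with [JR], they use two published results.

- **Minimax theorem** [Sion, 1958]. Supremum and infimum commute for a continuous concave–convex function on convex sets, one of which is compact.
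- **Van Trees inequality** [Gill and Levit, 1995]. In a smooth scalar experiment with a smooth compactly supported prior, the Bayes squared error is at least the reciprocal of the sum of the mean Fisher information and the prior's information.

## Appendix A. Proofs of the main results

### Proof of Lemma 1

The probability of reaching $z$ is a product of move probabilities, so it is a function of $i$ times a function of $j$. Normalizing the factors gives the stated form, and a custodian's move changes only her own coordinate. Under uniform inputs, $w(z)$ is the probability of reaching $z$, while $x=\mathbb E[i\mid z]$ and $y=\mathbb E[j\mid z]$. This gives the martingale property.

The largest likelihood ratio at a leaf is
$$\frac{(1+|x|)(1+|y|)}{(1-|x|)(1-|y|)},$$
so privacy means that all leaves lie in $D$. Horizontal and vertical sections of $D$ are intervals, so all earlier positions lie in $D$ too.

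Conversely, suppose the martingale moves from $x$ to $x'$ with probability $a$. The assignment custodian makes this move with probability $a(1+ix')/(1+ix)$, and these probabilities sum to one. Moves of $y$ are treated likewise. ∎

### Proof of Theorem 1

**1. Information adds over subjects.** As in Lemma 1, a leaf of an $n$-subject protocol has probability $w\prod_kN_k$, where $N_k=N(x_k,y_k)$ and $(x_k,y_k)\in D$. Its score along $v(t)$ is $\sum_kM_k/N_k$.

For $k\ne l$, the cross moment is $\sum wM_kM_l\prod_{m\ne k,l}N_m$. This is a mixed derivative of the total probability when subjects $k$ and $l$ are given separate parameters, so it vanishes.

The $k$th diagonal term is $\sum w\,h(x_k,y_k)\prod_{m\ne k}N_m$. After integrating out the other records, all moves not belonging to subject $k$ have probabilities independent of record $k$ and act as public coins. This term is therefore $F(\Pi,t)$ for a private one-subject protocol with $r$ rounds. The total information is at most $n\mathcal E_r(t)$.

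**2. Lower bound.** Since $h$ is continuous in $\theta$ uniformly on $D$, $\mathcal E_r(t)$ is continuous in $\theta$. Apply the van Trees inequality on the path $\theta+a\,v(t)/\sqrt n$, $|a|\le R$, with a prior of information $O(R^{-2})$. Letting $n\to\infty$ and then $R\to\infty$ bounds the risk below by $1/\mathcal E_r(t)$. Now optimize over $t$.

**3. Minimax identity.** Write $F(\Pi,t)=v(t)^\top I(\Pi)v(t)$, where $I(\Pi)$ is the information matrix. These matrices form a bounded set, which public coins make convex. Apply the minimax theorem on its closure.

The nonnegative concave function $I\mapsto\inf_tv(t)^\top Iv(t)$ has the same supremum on the set as on its closure, as one sees by moving slightly toward a relative interior point. Hence
$$J_r=\sup_\Pi\min_tF(\Pi,t).\tag{4}$$
This gives $V_r\downarrow V_\infty$. It also gives $J_r>0$, since two independent $\varepsilon/2$-randomized responses have nonsingular information.

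**4. Attainment.** Suppose $f=\min_tF(\Pi,t)>0$ is attained at $t$. Stationarity gives $I(\Pi)v(t)=f\,(-1,1)^\top$. Since $N$ is affine in the parameter, the statistic $\varphi=\tau(\theta)+M/(fN)$, computed at $\theta$, is unbiased for $\tau(\theta')$ at every $\theta'$. Its variance at $\theta$ is $1/f$.

The variance of any unbiased statistic is a quadratic polynomial in the parameter. By separability and (4), there are countably many $r$-round protocols with unbiased statistics $\varphi_k$ such that $\inf_k\operatorname{Var}_\theta\varphi_k\le V_r(\theta)$ for all $\theta$.

Use independent $\varepsilon/2$-randomized responses on $\lfloor\sqrt n\rfloor$ subjects to obtain $\tilde\theta\in[0,1]^2$ with mean error $O(n^{-1/4})$. Let $k_n\to\infty$ so slowly that the first $k_n$ variance polynomials have Lipschitz constants $o(n^{1/4})$. Choose $k\le k_n$ minimizing $\operatorname{Var}_{\tilde\theta}\varphi_k$, run that protocol on the remaining subjects, and average $\varphi_k$. The scaled risk at $\theta'$ is at most
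$$(1+o(1))\Big(\min_{k\le k_n}\operatorname{Var}_{\theta'}\varphi_k+o(1)\Big),$$
uniformly in $\theta'$. This proves attainment.

**5. Comparisons.** A one-subject transcript is a private channel, so $V^*\le V_\infty$ by (4) and [JR, Theorem 1].

In a simultaneous protocol, given the coin, $x$ and $y$ are independent, centered and supported in a rectangle $[-a,a]\times[-b,b]$ with $(a,b)\in\Gamma_{++}$. By separate convexity it is best to move all mass to the corners, as randomized response does. Thus
$$\mathcal E_{\rm sim}(t)=\max_{(a,b)\in\Gamma_{++}}\tfrac14\sum_{ij}h(ia,jb).\tag{5}$$
Since $h\ge0$ attains its maximum over $D$ on the boundary, $\mathcal E_\infty\le\max_Dh\le4\mathcal E_{\rm sim}$. ∎

### Proof of Theorem 2

A bilinear majorant $\ell\ge h$ on $D$ gives $\mathcal E_\infty(t)\le\ell(0,0)$. Conversely, an unbiased statistic $\varphi$ of a protocol $\Pi$ gives $F(\Pi,t)\ge1/\operatorname{Var}\varphi$ for every $t$, by Cauchy–Schwarz. For the majorants we take $t=-p$, so that $M=4pq\,xy$.

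**1. Zero effect.** Write $|x|=\tanh(u/2)$ and $|y|=\tanh(u')$ with $u+2u'\le\varepsilon$. The identity $x^{-2}-(2p-1)^2=4(pq+\psi(u))$ and its analogue for $y$ give
$$h=\frac{p^2q^2\,(1-(2p-1)x)\,(1-(2\mu-1)y)}{(pq+\psi(u))\,(\mu(1-\mu)+\psi(2u'))}.$$
Replacing the denominator by its minimum gives a bilinear majorant. As $\psi$ decreases, that minimum has $u+2u'=\varepsilon$.

Let $\hat W$ and $\hat Y$ be debiased randomized responses at the minimizing split. Then $(\hat W-p)(\hat Y-\mu)/(pq)$ is unbiased for $\tau$ and has the stated variance at zero effect.

**2. Balance.** Concavity of $\log\tanh$ gives $|xy|\le k:=\tanh^2(\varepsilon/4)$ on $D$. Hence
$$h=\frac{(xy)^2}{1+\tau xy}\le\frac{k^2(1-\tau xy)}{1-\tau^2k^2}.$$
The product of the two $\varepsilon/2$-randomized signs, divided by $k$, is unbiased with variance $k^{-2}-\tau^2$. ∎

### Proof of Theorem 3

**1. A potential.** Define the *level* $T(x,y)$ as the least $s\in[0,S]$ with $x\le\xi_s$ and $y\le\zeta_s$, and as $S$ if there is none. Put $U(z)=\ell_{T(z)}(z)$, so that $U(0,0)=\ell_0(0,0)$.

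A point with $T<S$, $x>-\xi_S$ and $y>-\zeta_S$ has $|x|<x^+$ and $|y|<y^+$, so it is interior to $D$. Therefore
$$T=S\quad\text{on }\partial D\cap\{x>-\xi_S,\ y>-\zeta_S\}.\tag{6}$$
In particular, $T=S$ on $\Gamma_{++}$. Also $T=0$ on $\Gamma_{--}$, and $T(P_s)=T(R_s)=s$. The certificate now gives $U\ge h$ on $\partial D$, with equality at $z^-$, $z^+$ and every $P_s$ and $R_s$.

**2. Loss in one round.** Consider a move from $z=(x,y)$ to $z'=(x',y)$, with levels $T$ and $T'$. Define
$$\Delta=\ell_T(z')-U(z')=\int_T^{T'}(x'-\xi_s)(\zeta_s-y)\,ds.$$
If $T'<T$, then $x'\le\xi_s$ and $y\le\zeta_s$ on $[T',T]$, so $\Delta\ge0$. If $T'>T$, then $y\le\zeta_T$, which forces $x'\ge\xi_{T'}$. In that case
$$\Delta\ge\int_T^{T'}(\xi_{T'}-\xi_s)(\zeta_s-\zeta_T)\,ds\ge\frac{c_-}6(T'-T)^3.$$
Vertical moves are symmetric.

Let $z_0,\dots,z_r$ be the positions at the start and at the ends of the rounds, repeating the leaf if the protocol stops early. Each $\ell_s$ is a martingale, so $\mathbb E[\ell_{T(z_{k-1})}(z_k)]=\mathbb E\,U(z_{k-1})$. Telescoping gives
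$$\ell_0(0,0)-F(\Pi,t)=\mathbb E\sum_{k=1}^r\Delta_k+\mathbb E\,(U-h)(z_r).\tag{7}$$

**3. Every protocol loses.** We may assume $z_r\in\partial D$. Indeed, the last speaker can move on to the two ends of her chord of $D$. By separate convexity this does not decrease $F$, and it keeps the protocol within $r$ rounds. The last term of (7) is then nonnegative.

The function $(x+\xi_S)_+(y+\zeta_S)_+$ is separately convex, so its final expectation is at least $\xi_S\zeta_S$. By (6), it is at most $4\kappa^2\mathbf 1\{T=S\}$ on $\partial D$. Thus
$$\Pr(T(z_r)=S)\ge\frac{\xi_S\zeta_S}{4\kappa^2}.$$
On this event, at most $r$ positive level increments sum to at least $S$. Their cubes sum to at least $S^3/r^2$. Step 2 and (7) give the stated lower bound for $\ell_0(0,0)-\mathcal E_r(t)$.

**4. A matching protocol.** To *split* a point into two points on the same horizontal or vertical line means to move to them with the mean-preserving probabilities. The protocol stops whenever it reaches $z^-$, $z^+$, or an exit $P_s$ or $R_s$.

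Since $(\xi_0,\zeta_0)\in D$ and $z^-\in\partial D$, either $\zeta_0\le|y^-|$ or $\xi_0\le|x^-|$. By symmetry assume the former, so that $(x^-,\zeta_0)\in D$. Begin with three rounds:

- Split the origin into $(x^-,0)$ and $(\xi_0,0)$.
- Split $(x^-,0)$ into $z^-$ and $(x^-,\zeta_0)$. Split $(\xi_0,0)$ into $P_0$ and $(\xi_0,\zeta_0)$.
- Split $(x^-,\zeta_0)$ into $R_0$ and $(\xi_0,\zeta_0)$.

All these points have level zero, and every surviving path is at $(\xi_0,\zeta_0)$.

Put $m=r-5$ and $s_k=\min(kS/m,S)$. For $k=1,\dots,m+1$, split the current point as follows:

- For odd $k$, into $(\xi_{s_k},\zeta_{s_{k-1}})$ and $R_{s_{k-1}}$.
- For even $k$, into $(\xi_{s_{k-1}},\zeta_{s_k})$ and $P_{s_{k-1}}$.

Surviving paths reach $(\xi_S,\zeta_S)$. Split this point into $z^+$ and $P_S$ if $x^+=\xi_S$, and into $z^+$ and $R_S$ otherwise.

This protocol has at most $r$ rounds, and $U=h$ at every leaf. The level changes at most $m$ times, each time with $\Delta\le c_+(S/m)^3/6$. By (7), the total loss is at most $c_+S^3/(6m^2)$. Letting $r\to\infty$ identifies $\mathcal E_\infty(t)$. ∎

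### Proof of Lemma 2

The right side of (1) vanishes at the maximizers on $\Gamma_{+-}$ and $\Gamma_{-+}$, so both maxima are constant. Write $\Gamma_{+-}$ as $(x,y(x))$, and put $f(x,s)=(h-\ell_s)(x,y(x))$. Differentiating $f_x(\xi_s,s)=0$ gives
$$\xi_s'=\frac{\zeta_s-y(\xi_s)}{|f_{xx}(\xi_s,s)|}>0.$$
The argument for $\zeta$ is symmetric. Equations (2) now give all the majorization and contact conditions, and (3) is the condition on $z^+$. ∎

### Proof of Theorem 4

**1. Reduction to a fixed direction.** Each $\mathcal E_r$ is convex in $t$. If $t_r$ minimizes it, then
$$\mathcal E_\infty(t_\infty)-\mathcal E_r(t_\infty)\le J_\infty-J_r\le\mathcal E_\infty(t_r)-\mathcal E_r(t_r).\tag{8}$$
It suffices to find certificates, with uniform constants, on an interval containing $t_r$ for all $6\le r\le\infty$. Steps 2–6 treat small effects and small budgets together. Steps 7–9 treat large budgets.

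**2. Rescaling.** Replace $(x,y)$ by $(\varepsilon x,\varepsilon y)$ and divide $h$ by $16p^2q^2\varepsilon^4$. Theorem 3 and Lemma 2 apply unchanged to the dilated domain, with $\kappa/\varepsilon$ in place of $\kappa$. The arcs become
$$(i\,a(u),\ j\,a(1-u)),\qquad a(u)=\tanh(\varepsilon u/2)/\varepsilon,\qquad0\le u\le1,$$
and $a$ is smooth through $\varepsilon=0$. Put
$$m_1=\varepsilon(2p-1),\quad m_2=\varepsilon(2\mu-1),\quad\rho=4pq\tau\varepsilon^2,\quad\beta=\frac{t+p}{2pq\varepsilon}.$$
With $A=x/(1+m_1x)$ and $B=y/(1+m_2y)$, the objective is
$$h=(1+m_1x)(1+m_2y)\,\frac{B^2(A+\beta)^2}{1+\rho AB}.$$

We treat $(\varepsilon,m_1,m_2,\rho,\beta)$ as free parameters near a base point with $\rho=\beta=0$. For small effects, the base has the given $(\varepsilon,m_1,m_2)$, and we put $\eta=|\tau|$. For small budgets, it has $\varepsilon=m_1=m_2=0$, and we put $\eta=\varepsilon^3$. In both regimes,
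$$|\rho m_1|\asymp|\rho m_2|\asymp\eta,\qquad\rho^2=o(\eta).\tag{9}$$
All expansions below are uniform near the base point.

**3. Contacts when $\rho=\beta=0$.** Define
$$\hat A=\frac x{1-m_1x},\qquad\hat B=\frac y{1-m_2y},\qquad\alpha(x)=A\hat A,\qquad\gamma(y)=B\hat B.$$
The functions $\alpha$ and $\gamma$ are even, and
$$A=\hat A-2m_1\alpha(x),\qquad A^2=\alpha(x)(1-2m_1A),\tag{10}$$
with the analogous identities for $B$.

At $\rho=\beta=0$ we have $h=\alpha(x)\gamma(y)(1-m_1x)(1-m_2y)$. The function $-\log(\alpha(x)\gamma(y))$ of $u$ is the same on all four arcs. At the base point it equals, up to a constant, either
$$\log(pq+\psi(\varepsilon u))+\log(\mu(1-\mu)+\psi(\varepsilon(1-u)))\quad\text{or}\quad-2\log(u(1-u)).$$
Both functions diverge at the endpoints and have positive second derivative. For the first, use $(\log\psi)''>0$, a property preserved by adding a positive constant to $\psi$.

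Near the base there is thus a unique minimizer $u^*$, with second derivative $g>0$. Write $\alpha,\gamma$ for the values at $u^*$. There,
$$\frac{d\alpha(x)}{du}=k\alpha,\qquad\frac{d\gamma(y)}{du}=-k\gamma,\qquad\text{for some }k>0.$$
The function $\ell^*=\alpha\gamma(1-m_1x)(1-m_2y)$ is regular on every arc and touches $h$ at the corners of a rectangle.

Evaluation at these four corners is an isomorphism on bilinear functions. By the implicit function theorem, for small $(\rho,\beta)$ there is a smooth family $\bar\ell$ near $\ell^*$ with all four $G_e(\bar\ell)=0$.

**4. Motion of the contacts.** At a contact, $\log(h/\bar\ell)$ and its $u$-derivative vanish. The first-order change of this logarithm in $(\rho,\beta)$ is $2\beta/A-\rho AB$ minus a bilinear function of $(\hat A,\hat B)$, the latter coming from $\bar\ell/\ell^*$. This change must vanish at the four corners. By (10), it therefore equals
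$$2\beta\hat A\Big(\frac1{\alpha(x)}-\frac1\alpha\Big)-\rho\Big[AB-(\hat A-2m_1\alpha)(\hat B-2m_2\gamma)\Big].$$
Differentiate along the arc. With $\delta_{ij}=u_{ij}(\bar\ell)-u^*$ and corner values $A_i,B_j$, we obtain
$$\delta_{ij}=\frac{2k}g\Big[-2\beta m_1+\rho m_1\alpha\,B_j-\Big(\frac\beta\alpha+\rho m_2\gamma\Big)A_i\Big]+O(\beta^2+\rho^2).\tag{11}$$

**5. Profiling.** Put $\bar{\mathcal E}(\beta)=\bar\ell(0,0)$. Let $\langle\cdot\rangle$ denote the unique weighted average over the four contacts with $\langle A\rangle=\langle B\rangle=\langle AB\rangle=0$. For bilinear $\ell$, the quotient $\ell/((1+m_1x)(1+m_2y))$ is bilinear in $(A,B)$, so its average is $\ell(0,0)$.

Differentiating $G_e(\bar\ell)=0$ gives $\partial_\beta\bar\ell=\partial_\beta h$ at each contact. Hence
$$\bar{\mathcal E}'(\beta)=2\Big\langle\frac{B^2(A+\beta)}{1+\rho AB}\Big\rangle.$$
At $\rho=\beta=0$, the variables $A$ and $B$ are independent under these weights. By (10), $\langle A^2\rangle=\alpha$, $\langle B^2\rangle=\gamma$ and $\langle B^3\rangle=-2m_2\gamma^2$ there. For small $(\rho,\beta)$, (10) and (11) give, to first order,
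$$\langle AB^2\rangle=\big\langle A(\gamma(y)-\gamma)(1-2m_2B)\big\rangle=-k\gamma\big\langle\delta A(1-2m_2B)\big\rangle=\chi\gamma(\beta+\rho m_2\alpha\gamma),$$
where $\chi=2k^2/g$. Therefore
$$\frac{\bar{\mathcal E}'(\beta)}{2\gamma}=\beta+2\rho m_2\alpha\gamma+\chi(\beta+\rho m_2\alpha\gamma)+O(\beta^2+\rho^2).$$
Thus $\bar{\mathcal E}$ is locally strongly convex, with a minimizer $\bar\beta=O(\rho)$. Substituting $\bar\beta$ in (11) gives
$$\delta_{ij}=\text{const}+\frac{2k\rho}g\Big[m_1\alpha\,B_j+\frac{m_2\gamma}{1+\chi}\,A_i\Big]+O(\rho^2).$$
Choose $j$ to maximize the term involving $B_j$, and $i$ to minimize the term involving $A_i$. By (9), both $u_{ij}-u_{i,-j}$ and $u_{-i,j}-u_{ij}$ are positive and of order $\eta$.

Reflect so that this corner is $(+,+)$. Then $d(0)\asymp\eta$. This remains true for $|\beta-\bar\beta|\le c_0\eta$ when $c_0$ is a small constant.

**6. Certificates and localization.** At $S=0$, equations (2) have the solution $\bar\ell$ and an invertible Jacobian. They therefore determine $\ell_0$ smoothly for small $S$.

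At the base point, the right side of (1) vanishes to second order at the $(+,+)$ corner. Differentiating (2) there gives $\partial_S\ell_0=0$, and then $\partial_Su_{++}(\ell_S)=0$. Lemma 2 shows that $u_{+-}(\ell_S)$ increases and $u_{-+}(\ell_S)$ decreases at nonzero rates. Near the base, both entries of the minimum in (3) thus have $S$-derivatives between two negative constants.

It follows that (3) holds for some $S\asymp\eta$, with $\xi,\zeta,\xi',\zeta'\asymp1$. Theorem 3 gives, in rescaled units,
$$\mathcal E_\infty-\mathcal E_r\asymp\eta^3/r^2\qquad(|\beta-\bar\beta|\le c_0\eta).$$

It remains to locate the minimizers. The curve $(\xi_s,\zeta_s)$ and the maximizers on $\Gamma_{++}$ for $\ell_0$ and $\ell_S$ all lie within $O(\eta)$ of one another. Hence $\ell_S-\ell_0=O(\eta^3)$ at both maximizers, and $G_{++}(\ell_0)=O(\eta^3)$. The other three $G_e(\ell_0)$ vanish, and $\ell\mapsto(G_e(\ell))_e$ is a local diffeomorphism. Thus $\ell_0-\bar\ell=O(\eta^3)$.

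Consequently $\mathcal E_r=\bar{\mathcal E}+O(\eta^3)$ on the interval, uniformly in $6\le r\le\infty$. At its endpoints, $\bar{\mathcal E}$ exceeds its central value by order $\eta^2$. Each convex function $\mathcal E_r$ therefore attains its global minimum inside the interval.

Undoing the scaling and using (8), we get $J_\infty-J_r\asymp\varepsilon^4\eta^3/r^2$ and $J_r\asymp\varepsilon^4$. Hence $V_r-V_\infty\asymp\varepsilon^{-4}\eta^3/r^2$, which proves the first two cases.

**7. Contacts at large budgets.** Return to the original coordinates and put $\lambda=e^{-\varepsilon/2}$. Parametrize the arcs by $|u|\le\varepsilon/2$ through
$$1-|x|=\frac{2\lambda e^{-u}}{1+\lambda e^{-u}},\qquad1-|y|=\frac{2\lambda e^u}{1+\lambda e^u}.$$
Let $\sigma_{ij}(t)$ be the non-private score along $v(t)$. The strongly convex quadratic $I(t)=\sum\pi_{ij}\sigma_{ij}^2$ has minimum $1/V_{\rm np}$, at a point $t_0$ where $\sigma=\phi/V_{\rm np}$. Define $K_{ij}(t)$ and $L_{ij}(t)$ as in Section 6, with $\sigma(t)$ in place of $\phi$. They are positive near $t_0$.

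Let $\ell^\circ=\sum\pi_{ij}\sigma_{ij}^2(1+ix)(1+jy)$, which agrees with $h$ at the vertices of $[-1,1]^2$. On the side $y=j$,
$$\ell^\circ-h=\frac{2\pi_{+j}\pi_{-j}(1-x^2)}{\pi_{+j}(1+x)+\pi_{-j}(1-x)}\,(\sigma_{+j}-\sigma_{-j})^2,$$
and similarly on the other sides. Thus $\ell^\circ-h$ is positive on the open sides, and its inward derivatives at a vertex $e$ are $2K_e(t)$ and $2L_e(t)$.

Put $\ell^\circ_s=\ell^\circ+s(1-x)(1-y)$ for $s$ in a fixed interval $[0,S_1]$. At the three vertices other than $(-,-)$, the same statements hold for $\ell_s^\circ$, with $K_{+-}$ and $L_{-+}$ increased by $s$. For the vertex $(-,-)$ we need only $s=0$.

Take $\ell$ near $\ell_s^\circ$ and $t$ near $t_0$. In a fixed neighborhood of the two half-sides meeting at $e$,
$$(\ell-h)(x,y)-(\ell-h)(e)\ge c\,(2-|x|-|y|).$$
This follows from the inward derivatives near $e$, and from compactness elsewhere. For small $\lambda$, the neighborhood contains $\Gamma_e$. The left side is $O(\lambda)$ at $u=0$, so all its minimizers on $\Gamma_e$ lie in a fixed bounded range of $u$.

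On that range, the left side divided by $\lambda$ extends smoothly to $\lambda=0$. There it equals $4(Ke^{-u}+Le^u)$, where $2K$ and $2L$ are the inward derivatives of $\ell-h$. Hence $\ell$ is regular on $\Gamma_e$, the functions $u_e$ and $G_e$ are smooth through $\lambda=0$, and
$$u_e(\ell)=\tfrac12\log(K/L)+O(\lambda),\qquad G_e(\ell)=(h-\ell)(e)-8\lambda\sqrt{KL}+O(\lambda^2).\tag{12}$$

**8. The initial gap.** Put $\nu=p\mu_0+q\mu_1$. Changing $Y$ changes $\phi$ in absolute value by $1/p$ under treatment and by $1/q$ under control. Changing $W$ changes it by $(1-\nu)/(pq)$ when $Y=1$ and by $\nu/(pq)$ when $Y=0$. At $\lambda=0$, $t=t_0$ and $\ell=\ell^\circ$, equation (12) therefore gives
$$u_{+j}-u_{-j}=\frac12\log\frac{\mu_0(1-\mu_0)}{\mu_1(1-\mu_1)},\qquad u_{i+}-u_{i-}=\frac{\operatorname{logit}\mu_0+\operatorname{logit}\mu_1}2-\operatorname{logit}\nu .$$
The first difference does not depend on $j$, and the second does not depend on $i$. Both are nonzero by hypothesis. After a reflection, under which Step 7 remains valid, $d(0)>0$ on a fixed closed interval around $t_0$.

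**9. Certificates and localization.** At $\lambda=0$, the flow (1) is $\ell_s=\ell_0+s(1-x)(1-y)$. Equations (2) then say that $\ell_0=h$ at the four vertices. For every $S$, they have the solution $\ell^\circ$ and an invertible Jacobian.

By (12), at $\lambda=0$ the coordinate $u_{++}(\ell_S^\circ)$ is constant in $S$, while
$$u_{+-}(\ell^\circ_S)=\tfrac12\log\frac{K_{+-}(t)+S}{L_{+-}(t)},\qquad u_{-+}(\ell^\circ_S)=\tfrac12\log\frac{K_{-+}(t)}{L_{-+}(t)+S}.$$
Fix $S_1$ so large that $d(S_1)<0$. For small $\lambda$, the implicit function theorem solves (2) uniformly in $S\in[0,S_1]$, with $\ell_s=\ell^\circ_s+O(\lambda)$. The intermediate value theorem gives a solution of (3) with $S\asymp1$.

The displayed formulas and the arc parametrization give $\xi',\zeta'\asymp\lambda$, while $\xi,\zeta\to1$. By Theorem 3, uniformly on the interval around $t_0$,
$$\mathcal E_\infty-\mathcal E_r\asymp\lambda^2/r^2,\qquad\mathcal E_r=I+O(\lambda).$$
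For small $\lambda$, convexity places every minimizer $t_r$ in that interval. Since $J_r\asymp1$, (8) completes the proof. ∎

### Proof of Theorem 5

In Step 9 above, $\ell_S(1,1)-\ell_0(1,1)=O(\lambda^2)$. Equations (2) and (12) therefore give, at all four vertices,
$$\ell_0(e)=h(e)-8\lambda\sqrt{K_e(t)L_e(t)}+O(\lambda^2).$$
Averaging over the vertices and applying Theorem 3 yields, for $r\ge6$,
$$\mathcal E_r(t)=I(t)-2\lambda\sum_e\sqrt{K_e(t)L_e(t)}+O(\lambda^2).$$
In (5), the same $u$ must be used on all four arcs. The argument of Step 7 then gives
$$\mathcal E_{\rm sim}(t)=I(t)-\lambda\min_u\Big(e^{-u}\sum_eK_e(t)+e^u\sum_eL_e(t)\Big)+O(\lambda^2).$$
Since $I$ is strongly convex, minimizing over $t$ changes these values at $t_0$ by $O(\lambda^2)$. Taking reciprocals and using $\sigma(t_0)=\phi/V_{\rm np}$ proves both expansions.

By Step 8, the ratios $K_e/L_e$ are not all equal, so the Cauchy–Schwarz inequality between the coefficients is strict.

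Finally, take $\mu_1=p$ and $\mu_0=p^3$. The hypotheses hold for small $p$. As $p\to0$,
$$(K_{--},K_{-+},K_{+-},K_{++})\sim(p,1,1,p),\qquad(L_{--},L_{-+},L_{+-},L_{++})\sim(p^3,1,1,1/p).$$
The ratio of the coefficients is asymptotic to $\sqrt{2/p}\,/3$, which is unbounded. ∎
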